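\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}

\title{Monte Carlo Dropout in Optimally Trained Wide Neural Networks:\\ The Uncertainty Is a Function of the Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo (MC) dropout reads the spread of a network's output over dropout masks as uncertainty. Its Bayesian justification concerns the weights that minimize the dropout objective. We determine the wide limit of the output distribution at the optimum, for ReLU and tanh networks with two or more hidden layers, under squared or cross-entropy loss and for targets in the Barron class. On the data distribution, every limit of the rescaled fluctuations is a Gaussian process that depends on the input only through the prediction. In scalar regression with tanh units, width $n$ and dropout rate $p$, the variance is asymptotically $p/((1-p)n)$ times the squared distance of the prediction from its average. The reason is that an optimal network cancels the dropout noise of all hidden layers but the last. Outside the support of the data, asymptotically optimal ReLU networks can have any limiting distribution. A fixed weight decay changes the picture. The variance of optimal ReLU networks then vanishes at every input, whereas tanh networks that beat the best affine predictor keep a non-degenerate, non-Gaussian distribution at all widths.
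\end{abstract}

\section{Introduction}\label{sec:intro}

A neural network (NN) in a sensitive application should report how far its predictions can be trusted. Monte Carlo (MC) dropout \citep{gal} provides such a report at little cost: dropout stays switched on at test time, and the spread of the outputs is read as posterior uncertainty. The justification is variational, so it concerns the weights that minimize the dropout objective. Little is known about the output distribution at these weights.

\citet{sicking} obtained a Gaussian limit for wide \emph{untrained} NNs. They observed Gaussian as well as non-Gaussian distributions after training, and asked which limits occur and where their borders lie. For a linear model of a constant target, \citet{osband} and \citet{verdoja} computed a variance that ignores the amount of data and is proportional to the squared target. The latter authors saw the uncertainty scale with the target in experiments with non-linear NNs too, but had no proof. \citet{foong} showed that two hidden layers can approximate any continuous mean and variance functions, and gave experimental evidence that the objective selects poor ones. \citet{ziyin} proved that, for the squared loss, the variance of global minimizers tends to zero on the training set. That result does not say how the remaining uncertainty varies between inputs, which is what matters once it is rescaled or used for ranking. For mean-field variational inference with odd activations, the wide limit of the optimum was found by \citet{coker}.

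In this paper we find the wide limit of the optimum for dropout. (i) We compute the minimal dropout risk of a deep non-linear NN with its sharp constant. We prove that all networks attaining it have Gaussian fluctuations that are a function of the prediction alone, and that any deviation from this law is paid for in risk (Sec.~\ref{sec:main}). (ii) We locate borders of this regime. It extends to test inputs for large samples, it fails with one hidden layer, and outside the support of the data every limiting distribution is possible (Sec.~\ref{sec:borders}). (iii) For a fixed weight decay we show that the activation function decides between a vanishing variance at all inputs and a non-Gaussian limit (Sec.~\ref{sec:decay}).

\section{Theoretical Analysis of Optimally Trained Neural Networks}\label{sec:main}

We consider a feed-forward NN with a fixed number $k$ of hidden layers of width $n$,
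\begin{equation}\label{eq:net}
f^{(1)}(x)=W^{(1)}x+b^{(1)},\qquad
f^{(\nu+1)}(x)=W^{(\nu+1)}\big(\xi^{(\nu)}\odot\phi(f^{(\nu)}(x))\big)+b^{(\nu+1)},
\end{equation}
for $\nu=1,\dots,k$. The output is $f=f^{(k+1)}\in\IR^L$, the activation $\phi$ is ReLU or tanh, and $\theta$ collects all weights and biases. The masks $\xi^{(\nu)}_j$ are independent. They equal $0$ with a fixed probability $p\in(0,1)$ and $1/q$ with probability $q=1-p$, so they have mean one and variance
\[
\kappa=p/q .
\]
When $f$ is viewed as a random function, all inputs share the same masks. We write $\Var f(x)$ for the trace of the covariance over the masks. The weights are unconstrained in this section, so the factors $n^{-1/2}$ used by \citet{sicking} can be absorbed into them.

The data $(X,Y)$ have bounded labels, and the law $P$ of $X$ is supported in the unit ball of $\IR^d$. It may be a population or the empirical distribution of a training set. The loss $\ell(v,y)$ is either $\frac12|v-y|^2$ or the cross-entropy for $L+1$ classes with the last logit set to zero. In both cases $\ell(v,y)=A(v)-v\cdot y$ up to a function of $y$, where $A(v)=\frac12|v|^2$ or $A(v)=\log(1+\sum_ie^{v_i})$. Put $\mu=\nabla A$ and $H=\nabla^2A$. In regression $\mu(f)=f$ and $H=I$. In classification $\mu(f)$ is the vector of predicted probabilities. The best predictor $m$ is given by $\mu(m(X))=\E[Y\mid X]$. Dropout training minimizes the risk $\cR$, or equivalently the excess risk $\cE$:
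\[
\cR(\theta)=\E\,\ell(f(X),Y),\qquad
\cE(\theta)=\cR(\theta)-\E\,\ell(m(X),Y),\qquad
\cE_n^*=\inf_{\text{width }n}\cE(\theta).
\]
Expectations run over data and masks, and we abbreviate $f(X),m(X)$ to $f,m$. We call a sequence $\theta_n$ of networks of width $n$ \emph{optimal} if $\cE(\theta_n)=\cE^*_n+o(1/n)$.

Let $\cD$ be the set of neurons $\phi(w\cdot x+\beta)$, with $|w|+|\beta|\le1$ in the case of ReLU. The \emph{Barron class} $\cB$ consists of all multiples of elements of the closed convex hull of $\pm\cD$ in $L^2(P)$. It is a linear space of bounded functions, and it is dense in $L^2(P)$ \citep{leshno}. It contains all sufficiently smooth functions \citep{barron,breiman}, and all functions if $P$ has finite support. In Secs.~\ref{sec:main} and~\ref{sec:borders} we assume that
\begin{equation}\label{eq:ass}
\text{$m$ is not constant and its coordinates lie in $\cB$.}
\end{equation}
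Apart from constant $m$, this covers every finite training set in regression, and in classification with label smoothing.

The limit is described by a convex problem that involves neither depth nor width. For a random vector $s$ put $\|s\|^2=\E[s^\top H(m)s]$. An \emph{atom} is a function $a\,g(x)$ with $a\in\IR^L$ and $g\in L^2(P)$, where $g\ge0$ is required for ReLU. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\inf\Big\{\sum_i\|s_i\|\;:\;m=b+\sum_is_i\text{ with $b\in\IR^L$ and finitely many atoms $s_i$}\Big\}.
\end{equation}
It is positive, since $\Gamma\ge\min_b\|m-b\|$. By duality (Lemma~\ref{lem:cert}) there is a \emph{certificate}: a square-integrable function $\zeta=\zeta(m)\in\IR^L$ of the prediction with
\begin{equation}\label{eq:cert}
\E\,\zeta=0,\qquad \E[\zeta\cdot m]=\Gamma,\qquad \E[\zeta\cdot s]\le\|s\|\ \text{ for every atom $s$.}
\end{equation}
Fix any certificate. Write $[t]=\max\{t,0\}$ for ReLU and $[t]=t$ for tanh. Let $u_j$ be the unit vector in the direction of the $j$-th column of $W^{(k+1)}$, chosen arbitrarily if this column is zero. Set
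\begin{equation}\label{eq:Z}
\tau_u(v)=\frac{[u\cdot\zeta(v)]}{u^\top H(v)u}\,u,\qquad
Z_n(v)=\frac{\Gamma}{n}\sum_{j=1}^n\big(\xi^{(k)}_j-1\big)\,\tau_{u_j}(v).
\end{equation}
The random function $Z_n$ lives on the space of predictions and uses only the last layer of masks. Our main result says that it accounts for the whole effect of dropout.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and assume \eqref{eq:ass}.
\begin{enumerate}
\item[(a)] The minimal excess risk satisfies $n\,\cE_n^*\to\kappa\Gamma^2/2$.
\item[(b)] Every sequence of networks with $\cE(\theta_n)=O(1/n)$ satisfies
\begin{equation}\label{eq:stab}
\E\big|\mu(f)-\mu(m)-H(m)Z_n(m)\big|^2\le2\big(\cE(\theta_n)-\cE_n^*\big)+o(1/n).
\end{equation}
\item[(c)] Every optimal sequence satisfies
\begin{equation}\label{eq:expansion}
\sqrt n\,\big(f-m-Z_n(m)\big)\to0\quad\text{in probability.}
\end{equation}
Each of its subsequences has a further subsequence along which, on a set of inputs of full $P$-measure, the finite-dimensional distributions of $\sqrt n\,(f(x)-m(x))$ over the masks converge to those of a centered Gaussian process with covariance
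\begin{equation}\label{eq:cov}
\kappa\,\Gamma^2\int\tau_u(m(x))\,\tau_u(m(x'))^\top\,\pi(\mathrm du).
\end{equation}
Here $\pi$ is a probability measure on the unit sphere of $\IR^L$, and $\Gamma\int\tau_u(m)\,\pi(\mathrm du)=m-b$ for some $b\in\IR^L$.
\end{enumerate}
\end{theorem}

In the most common cases the limit is explicit. Let $G,G_+,G_-$ be independent standard normal variables, and write $t_\pm=\max\{\pm t,0\}$.

\begin{corollary}\label{cor:explicit}
The limiting process in Theorem~\ref{thm:main}(c) has the following form.
\begin{enumerate}
\item[(i)] For $L=1$ and tanh it is $\sqrt\kappa\,(m(x)-b)\,G$ with $b=\E[H(m)m]/\E[H(m)]$. For the squared loss, moreover,
\[
n\Var f(x)\to\frac{p}{1-p}\,\big(m(x)-\E Y\big)^2\quad\text{in }L^1(P).
\]
\item[(ii)] For $L=1$ and ReLU it is $\sum_\pm\sqrt{\kappa\Gamma/\alpha_\pm}\;(m(x)-b)_\pm\,G_\pm$. Here $\alpha_\pm=\|(m-b)_\pm\|$, the constant $b$ minimizes $\alpha_++\alpha_-$, the minimum equals $\Gamma$, and a term with $\alpha_\pm=0$ is omitted.
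\item[(iii)] For tanh, the squared loss and invertible $\Sigma=\operatorname{Cov}(m)$, its total variance at $x$ is
\[
\kappa\operatorname{tr}(\Sigma^{1/2})\,(m(x)-\E Y)^\top\Sigma^{-1/2}(m(x)-\E Y).
\]
\end{enumerate}
\end{corollary}

Thus two inputs with the same prediction receive, to leading order, the same dropout samples. This holds even if one occurs once in the training set and the other a million times, or if one has noisy labels and the other has not. A Bayesian posterior would in general tell them apart, and no choice of the dropout rate does. In classification, \eqref{eq:stab} shows that the dropout covariance of the class probabilities is asymptotically a function of the limiting probabilities themselves.

The proofs are in Appendix~\ref{app:clt}. The lower bound on the risk comes from the last hidden layer alone. It extends the link between dropout, equalized neurons and the nuclear norm that \citet{cavazza} and \citet{mianjy} found for linear networks. The difficulty is to show that the other layers contribute nothing. The known way to suppress their noise is to average over copies of a neuron \citep{foong,manita,ziyin}, but this leaves a variance of order $1/n$, which is exactly the order at stake. We use the fact that dropout only erases, so that a surviving copy carries the \emph{exact} value. A non-linear neuron can compare a single copy with the noisy average and report the error of the average whenever that copy has survived. These errors are small, so $o(n)$ such neurons cancel them while adding negligible noise of their own.

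\section{Borders of the Gaussian Regime}\label{sec:borders}

Applied to an empirical distribution, Theorem~\ref{thm:main} describes the training inputs. For large samples it also describes unseen inputs. Here we include a weight decay of order $1/N$, as in the variational objective of \citet{gal}.

\begin{corollary}\label{cor:sample}
Let $\phi$ be ReLU, $k\ge2$, $\lambda_0>0$, and assume \eqref{eq:ass}. Let $\widehat\cR$ be the dropout risk on $N=N_n$ independent samples, where $N/\log N\gg n^4$, and let $\hat\theta_n$ minimize $\widehat\cR(\theta)+\lambda_0|\theta|^2/N$. Then \eqref{eq:expansion} holds in probability over the sample, the masks and an independent test input $X$.
\end{corollary}

The next two statements show that neither the condition on the depth nor the restriction to the data distribution can be removed.

\begin{proposition}\label{prop:depth}
Let $k=d=L=1$, let $P$ be uniform on $\{-1,0,1\}$, and let $m(\pm1)=0$ and $m(0)=1$. For neither activation is there a sequence of networks for which $\sqrt n\,(f(x)-m(x))$ converges to a process that depends on $x$ only through $m(x)$.
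\end{proposition}

\begin{proposition}\label{prop:off}
Let $\phi$ be ReLU, $k\ge2$, and assume \eqref{eq:ass}. Let $x_1,\dots,x_r$ be distinct points of the unit ball outside the support of $P$. Every probability distribution on $(\IR^L)^r$ is the limiting distribution of $(f(x_1),\dots,f(x_r))$ along some optimal sequence.
\end{proposition}

The objective therefore enforces Gaussian fluctuations on the data and permits anything away from them, including exponential tails. This is consistent with the observation of \citet{sicking} that Gaussianity weakens as the input moves away from the training data. The three statements are proven in Appendix~\ref{app:borders}.

\section{A Second Regime -- Fixed Weight Decay}\label{sec:decay}

We now fix $\lambda>0$ and consider
\[
J(\theta)=\cR(\theta)+\lambda|\theta|^2,
\]
where $|\theta|$ is the Euclidean norm of all parameters in \eqref{eq:net}. This corresponds to a fixed sample size and a Gaussian prior whose variance does not depend on the width. Assumption \eqref{eq:ass} is dropped. The experiments of \citet{ziyin} suggest that the variance of wide ReLU networks vanishes also at test inputs and under weight decay. We prove this for every input, inside or outside the support of the data.

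\begin{theorem}\label{thm:relu}
Let $\phi$ be ReLU, $k\ge2$ and $r\ge1$. If a network of width $n$ minimizes $J$ up to an error $\varepsilon\le1$, then
\[
\sup_{|x|\le r}\Var f(x)\le C\,\big(n^{-1/2}+\varepsilon\big).
\]
The constant $C$ depends only on $k,p,\lambda,r,L$ and the bound on the labels.
\end{theorem}

The proof rests on an identity. After a rescaling that leaves its function unchanged, each sub-network is a deterministic network, and $J$ is the average over sub-networks of the ordinary maximum a posteriori objective. Nearly all sub-networks must therefore nearly minimize that objective. In particular their layers must be balanced in norm, which rules out influential neurons.

For tanh no such rescaling exists. A bounded norm allows only boundedly many neurons to act non-linearly, and their masks do not average out. Let $\cR_{\rm aff}$ be the infimum of the risk over deterministic affine predictors.

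\begin{theorem}\label{thm:tanh}
Let $\phi=\tanh$ and $K,\eta>0$. There is $c>0$, independent of the width, with the following property. If $|\theta|^2\le K$ and $\cR(\theta)\le\cR_{\rm aff}-\eta$, then on a set of inputs of $P$-measure at least $c$ we have $\Var f(x)\ge c$, and the distribution of $f(x)$ has bounded-Lipschitz distance at least $c$ from every Gaussian distribution.

If $k\ge2$, \eqref{eq:ass} holds and $m$ is not affine, then for every sufficiently small $\lambda>0$ the minimizers of $J$ at all large widths satisfy these hypotheses with the same $K$ and $\eta$.
\end{theorem}

Hence trained tanh networks can remain non-Gaussian at infinite width. The first part of the theorem does not require optimality, so it applies to any training algorithm that keeps the norm bounded. Both theorems are proven in Appendix~\ref{app:decay}.

\section{Discussion}\label{sec:discussion}

At the optimum of its objective, MC dropout in a wide and deep NN amounts, on the data distribution, to a random perturbation of the prediction that does not look at the input. This proves, for non-linear networks and with the exact constant, the dependence on the output that \citet{verdoja} observed. Strong dependence between neurons is compatible with this Gaussian limit: for tanh and $L=1$, Lemma~\ref{lem:lower} shows that nearly all neurons of the last hidden layer make asymptotically the same contribution. We found non-Gaussian limits in two other places, namely away from the data and for tanh units under a norm constraint.

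Our results have clear limits. Theorems~\ref{thm:main} and~\ref{thm:relu} concern near-minimizers, and we do not show that gradient descent finds them. Training dynamics over finite time are studied by \citet{chizat} and \citet{maass}. By \eqref{eq:stab}, in a network with excess risk of order $1/n$, any leading-order information in the dropout samples beyond the prediction is due to incomplete optimization. We assume a fixed rate and dropout in all hidden layers, including the last. The sample size in Corollary~\ref{cor:sample} is probably far from necessary, and the range of weight decays between that corollary and Sec.~\ref{sec:decay} remains open. Finally, we do not derive the particular tail shapes measured by \citet{sicking}.

\appendix

\section{Central Limit Theorem for Optimally Trained Neural Networks}\label{app:clt}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Since $m$ is bounded, $\|\cdot\|$ is equivalent to the $L^2$ norm. We have $\cE(\theta)=\E\,D(f,m)$ with $D(v',v)=A(v')-A(v)-\mu(v)\cdot(v'-v)$. For both losses $H$ is Lipschitz and $0\prec H\preceq I$. With $e=v'-v$, this gives the standard bounds
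\begin{equation}\label{eq:D}
\begin{gathered}
\big|D(v',v)-\tfrac12e^\top H(v)e\big|\le C\min\{|e|^2,|e|^3\},\qquad
|\mu(v')-\mu(v)|^2\le2D(v',v),\\
D(v',v)\ge c\min\{|e|^2,1\}\quad\text{for $v$ in a bounded set.}
\end{gathered}
\end{equation}
For fixed vectors $s_0,\dots,s_n$, let $S=s_0+\sum_{j\ge1}(\xi_j-1)s_j$ and $V=\sum_{j\ge0}|s_j|^2$. Expanding the moments and applying the Paley--Zygmund inequality yields
\begin{equation}\label{eq:PZ}
\E|S|^2\ge cV,\qquad \E|S|^4\le CV^2,\qquad \Prob(|S|^2\ge cV)\ge c .
\end{equation}

\subsection{The Noise of the Last Hidden Layer}

We start with the usual duality for atomic norms, see for example \citet{chandra}.

\begin{lemma}\label{lem:cert}
A certificate exists. For every certificate and every unit vector $u$ we have $\|\tau_u(m)\|\le1$. If $s=gu$, with $g\ge0$ in the case of ReLU, then $s^\top H(m)\tau_u(m)\ge\zeta\cdot s$.
\end{lemma}

\begin{proof}
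For $F\in L^2(P;\IR^L)$ define $\Gamma(F)$ by \eqref{eq:Gamma} with $F$ in place of $m$. This functional is non-negative and sublinear, and it vanishes on constants. Splitting each coordinate into its positive and negative part shows that $\Gamma(F)\le C\|F\|$. By the Hahn--Banach theorem there is $\zeta_0\in L^2(P;\IR^L)$ with $\E[\zeta_0\cdot F]\le\Gamma(F)$ for all $F$, with equality at $F=m$. So $\zeta_0$ satisfies \eqref{eq:cert}.

Conditioning on $m$ maps atoms to atoms and does not increase $\|\cdot\|$. Hence $\zeta=\E[\zeta_0\mid m]$ satisfies $\E[\zeta\cdot s]=\E[\zeta_0\cdot\E[s\mid m]]\le\|s\|$ for every atom $s$. The other two conditions are inherited, so $\zeta$ is a certificate.

The function $\tau_u(m)$ is an atom, and therefore $\|\tau_u(m)\|^2=\E[\zeta\cdot\tau_u(m)]\le\|\tau_u(m)\|$. Finally, $s^\top H(m)\tau_u(m)=g\,[u\cdot\zeta]\ge g\,(u\cdot\zeta)$.
\end{proof}

Let $a_j$ be the columns of $W^{(k+1)}$, let $b_n=b^{(k+1)}$, and put
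\[
s_j=a_j\,\phi\big(f_j^{(k)}(X)\big),\qquad M=b_n+\sum_js_j,\qquad t_j=\frac\Gamma n\,\tau_{u_j}(m).
\]
These variables are independent of $\xi^{(k)}$, and $f=M+\sum_j(\xi_j^{(k)}-1)s_j$. The next lemma uses only the truncated excess risk $\bar\cE(\theta)=\E\min\{D(f,m),1\}$, which will be needed for Corollary~\ref{cor:sample}.

\begin{lemma}\label{lem:lower}
Suppose that $\bar\cE(\theta_n)=O(1/n)$. Let $V=|M-m|^2+\sum_j|s_j|^2$ and $\Omega=\{V\le n^{-3/4}\}$. Then $\Prob(\Omega)\to1$, the biases $b_n$ are bounded, and
\begin{equation}\label{eq:lower}
2n\,\E\big[\one_\Omega\min\{D(f,m),1\}\big]\ge\kappa\Gamma^2+\rho_n-o(1),
\end{equation}
where
\[
\rho_n:=n\,\|\one_\Omega(f-m)-Z_n(m)\|^2=n\,\|\one_\Omega(M-m)\|^2+\kappa n\sum_j\|\one_\Omega s_j-t_j\|^2 .
\]
\end{lemma}

\begin{proof}
The two expressions for $\rho_n$ agree because the variables $\xi^{(k)}_j-1$ are centered, independent, and independent of everything else. Apply \eqref{eq:PZ} to $f-m$, conditionally on $X$ and the earlier masks. Together with \eqref{eq:D} this gives $\E\min\{V,1\}\le C/n$. Hence $\Prob(\Omega)\to1$, and for large $n$ the event $\{V\le2C/n\}$ has positive probability. On this event $|b_n-m|\le|M-m|+\sum_j|s_j|\le\sqrt{(n+1)V}$, so $b_n$ is bounded.

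By \eqref{eq:D}, $\min\{D(f,m),1\}\ge\frac12(f-m)^\top H(m)(f-m)-C|f-m|^3$. By \eqref{eq:PZ}, $\E[\one_\Omega|f-m|^3]\le Cn^{-9/8}$. So the left side of \eqref{eq:lower} is at least
\begin{equation}\label{eq:quad}
n\,\|\one_\Omega(M-m)\|^2+\kappa n\sum_j\|\one_\Omega s_j\|^2-o(1).
\end{equation}
Expanding the squares and using Lemma~\ref{lem:cert},
\[
n\sum_j\|\one_\Omega s_j-t_j\|^2\le n\sum_j\|\one_\Omega s_j\|^2-2\Gamma\,\E\big[\one_\Omega\,\zeta\cdot(M-b_n)\big]+\Gamma^2 .
\]
On $\Omega$ we have $|M-m|\le n^{-3/8}$. Since $m-b_n$ is bounded and $\Prob(\Omega)\to1$, the expectation equals $\E[\zeta\cdot(m-b_n)]+o(1)=\Gamma+o(1)$. Inserting this into \eqref{eq:quad} proves the claim.
\end{proof}

\subsection{Cancelling the Noise of the Earlier Layers}

We need an approximation error of order $o(n^{-1/2})$ with fewer than $n$ distinct neurons. This is provided by the stratified sampling argument of \citet{makovoz}. We repeat it to record the size of the coefficients.

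\begin{lemma}\label{lem:mak}
There is $\gamma\in(0,1)$ with the following property. For $h\in\cB$ and all large $R$ there are $g_1,\dots,g_R\in\cD$ and coefficients $|c_r|\le C/R$ such that $\E(h-\sum_rc_rg_r)^2\le CR^{-1-\gamma}$, where $C$ does not depend on $R$.
\end{lemma}

\begin{proof}
The elements of $\cD$ are bounded by one and are compositions of a fixed monotone function with affine functions. So $\cD$ is a bounded VC-subgraph class, and its covering numbers in $L^2(P)$ grow at most polynomially in the inverse radius \citep[Theorem 2.6.7, Lemmas 2.6.15 and 2.6.18]{vdv}. For a suitable $\gamma$ we can therefore partition $\pm\cD$ into at most $R/2$ cells of squared diameter at most $CR^{-\gamma}$.

By scaling and density we may assume that $h$ is a finite convex combination of elements of $\pm\cD$. Let $\omega_i$ be the mass that it gives to cell $i$. Draw $r_i=\lceil\omega_iR/2\rceil$ independent elements from this cell in proportion to their masses, and give each the coefficient $\omega_i/r_i\le2/R$. This is an unbiased estimate of $h$ with at most $R$ terms. Its mean squared error is at most $CR^{-\gamma}\sum_i\omega_i^2/r_i\le CR^{-1-\gamma}$.
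\end{proof}

Fix the parameters
\[
T=\lceil n^{\gamma/4}\rceil,\qquad \delta=T^{-1/4},\qquad R=\Big\lfloor\frac{n}{T\log n}\Big\rfloor,\qquad Q=q^{k-1}.
\]
They satisfy
\begin{equation}\label{eq:par}
RT=o(n),\qquad R^{-1-\gamma}=o(1/n),\qquad \delta/(RT)=o(1/n).
\end{equation}
In a tanh network we may use neurons with the identity activation. Indeed, if we replace them by $t\mapsto\tanh(\epsilon t)/\epsilon$ and let $\epsilon\to0$ at fixed $n$, the output converges uniformly over the unit ball and all masks.

A \emph{chain} for $g\in\cD$ consists of one neuron in each of the layers $1,\dots,k-1$. The first computes $g(x)$, and each later one passes on its masked predecessor with weight $q$. For ReLU this is possible because $g\ge0$. A chain makes $Bg(x)$ available as a linear input to layer $k$, where $B\sim\text{Bernoulli}(Q)$ indicates that all its neurons were kept. Distinct chains are independent.

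Take $2T$ chains for $g$, with values $v_1,\dots,v_{2T}$, and form the slightly shrunken average
\[
U=\frac{1-\delta}{QT}\sum_{t=T+1}^{2T}v_t .
\]
The first $T$ chains serve to correct it.

\begin{lemma}\label{lem:cancel}
There are $O(T)$ neurons in layer $k$ that read only these chains, and a linear combination $K$ of their masked activations, such that uniformly in $g\in\cD$ and $|x|\le1$,
\[
\E\big(U-g(x)\big)^2\le C\delta^2,\qquad
\big|\E(U+K)-g(x)\big|\le C/n,\qquad
\Var(U+K)\le C\delta/T .
\]
\end{lemma}

\begin{proof}
Write $g$ for $g(x)$. Since $T^{-1/2}\le\delta$, binomial moment bounds give $\E|g-U|^j\le C_j\delta^j$ for every $j$. This includes the first claim.

We next choose a linear combination $\psi$ of boundedly many neurons such that
\begin{equation}\label{eq:psi}
\E\big(\psi(g-U)-(g-U)\big)^2\le Cn^{-2}.
\end{equation}
For ReLU take $\psi=\phi$. Hoeffding's inequality gives $\Prob(U>g)\le\exp(-2Q^2\delta^2T)=\exp(-2Q^2\sqrt T)$, which implies \eqref{eq:psi}. For tanh fix an integer $s\ge16/\gamma$. Solving a Vandermonde system gives numbers $\beta_1,\dots,\beta_s$ such that $\Psi(t)=\sum_{i=1}^s\beta_i\tanh(it)$ satisfies $|\Psi(t)-t|\le C|t|^{2s+1}$ for all real $t$. Take $\psi(t)=\sqrt\delta\,\Psi(t/\sqrt\delta)$. The left side of \eqref{eq:psi} is then at most $C\delta^{-2s}\,\E|g-U|^{4s+2}\le C\delta^{2s}\le Cn^{-2}$.

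Now consider
\[
\frac1{QT}\sum_{t=1}^T\Big(\psi(v_t-U)-(1-Q)\,\psi(-U)\Big).
\]
Implement each summand with its own neurons, and let $K$ be this expression with every neuron multiplied by its mask. Given $U$, the masked summands are independent with mean $Q\,\psi(g-U)$. Each has second moment at most $C\delta$. For tanh this holds because every neuron contributes $O(\sqrt\delta)$. For ReLU it holds because $\psi(-U)=0$ and $0\le\psi(v_t-U)\le|g-U|$. Therefore
\[
\E[K\mid U]=\psi(g-U),\qquad \E\big(K-\psi(g-U)\big)^2\le C\delta/T .
\]
Together with \eqref{eq:psi} this gives the remaining claims.
\end{proof}

\begin{lemma}\label{lem:upper}
For every $\eta>0$ there are networks $\theta_n^\circ$ of width $n$ with $\limsup_n n\,\cE(\theta_n^\circ)\le\kappa(\Gamma+\eta)^2/2$. For large $n$ they leave at least $n^{3/4}$ neurons of each layer unused. For ReLU, in addition, $|\theta_n^\circ|^2=O(n)$, and on the unit ball $\Var f(x)\le C/n$ and $|f(x)|\le C$ for all masks.
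\end{lemma}

\begin{proof}
Consider finite decompositions $m=b+\sum_ia_ih_i$ with $a_i\in\IR^L$ and $h_i\in\cB$. The \emph{pieces} $\sigma_l$ of such a decomposition are the functions $a_ih_i$ for tanh, and the functions $\pm a_i(h_i)_\pm$ for ReLU. We can achieve $\sum_l\|\sigma_l\|<\Gamma+\eta$. To see this, start from nearly optimal atoms in \eqref{eq:Gamma} and approximate their scalar factors in $L^2(P)$ by elements of $\cB$. The remainder has arbitrarily small norm and, by \eqref{eq:ass}, coordinates in $\cB$, so it can be added as $L$ further terms. Fix such a decomposition, and numbers $\omega_l>\|\sigma_l\|$ with $\sum_l\omega_l=\Gamma+\eta$.

Approximate each $h_i$ by $\sum_{r\le R}c_{ir}g_{ir}$ as in Lemma~\ref{lem:mak}. For every $g_{ir}$ build $U_{ir}$ and $K_{ir}$ as in Lemma~\ref{lem:cancel}, on disjoint sets of neurons. By \eqref{eq:par} this takes $o(n)$ neurons per layer. Let $F_i=\sum_rc_{ir}U_{ir}$, and let $\hat\sigma_l$ be the piece $\sigma_l$ with $h_i$ replaced by $F_i$. Each $\hat\sigma_l$ can be computed by a single neuron of layer $k$ and its output weight. Use
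\[
n_l=(1-o(1))\,\frac{n\,\omega_l}{\Gamma+\eta}
\]
copies of this neuron, with the output weight divided by $n_l$, and let $\bar\xi_l$ be the average of their masks. Add $b+\sum_{i,r}a_ic_{ir}K_{ir}$ to the output. Since $\sum_l\hat\sigma_l=\sum_ia_iF_i$,
\begin{equation}\label{eq:construction}
f=\sum_l(\bar\xi_l-1)\,\hat\sigma_l+\Big(b+\sum_{i,r}a_ic_{ir}(U_{ir}+K_{ir})\Big).
\end{equation}
Given $X$, the terms $U_{ir}+K_{ir}$ are independent. By Lemmas~\ref{lem:mak} and~\ref{lem:cancel}, the mean squared distance of the bracket from $m$ is at most
\[
C\big(R^{-1-\gamma}+n^{-2}+\delta/(RT)\big)=o(1/n).
\]
Moreover, $F_i\to h_i$ in $L^2$, and $\bar\xi_l$ is independent of $X$ and $F_i$. Hence
\[
\sqrt n\,(f-m)=\sqrt n\sum_l(\bar\xi_l-1)\,\sigma_l+o_{L^2}(1).
\]
The main term is bounded in $L^4$, so $n|f-m|^2$ is uniformly integrable. Now \eqref{eq:D} gives
\[
n\,\cE(\theta_n^\circ)=\frac\kappa2\sum_l\frac n{n_l}\,\|\sigma_l\|^2+o(1)\le\frac\kappa2(\Gamma+\eta)^2+o(1).
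\]
For ReLU, every neuron has a bounded bias and an incoming weight vector of bounded norm, and the output weights are bounded. So $|\theta_n^\circ|^2=O(n)$. The bounds on $f(x)$ follow from \eqref{eq:construction} and Lemma~\ref{lem:cancel}, since $U_{ir}$ and $K_{ir}$ are bounded and $\sum_r|c_{ir}|\le C$.
\end{proof}

\subsection{The Limiting Process}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Lemma~\ref{lem:upper} gives $\limsup n\cE_n^*\le\kappa\Gamma^2/2$. Lemma~\ref{lem:lower}, applied to an optimal sequence, gives the matching lower bound.

(b) Let $\Xi=\mu(f)-\mu(m)-H(m)Z_n(m)$. On $\Omega$ we have $\Xi=H(m)(f-m-Z_n(m))+O(|f-m|^2)$, and $\E[\one_\Omega|f-m|^4]\le Cn^{-3/2}$ by \eqref{eq:PZ}. Since $H^2\preceq H$ and $\rho_n$ is bounded,
\[
n\,\E[\one_\Omega|\Xi|^2]\le\rho_n+o(1).
\]
Next, $|\tau_u(m)|\le C|\zeta|$ implies $n\,\E[\one_{\Omega^c}|Z_n(m)|^2]\le C\,\E[\one_{\Omega^c}|\zeta|^2]\to0$. So \eqref{eq:D} gives
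\[
n\,\E[\one_{\Omega^c}|\Xi|^2]\le2n\,\E[\one_{\Omega^c}D(f,m)]+o(1).
\]
Adding the two bounds and using \eqref{eq:lower}, we obtain $n\,\E|\Xi|^2\le2n\cE(\theta_n)-\kappa\Gamma^2+o(1)$. By (a) this is \eqref{eq:stab}.

(c) For an optimal sequence, (a) and \eqref{eq:lower} give $\rho_n\to0$. As $\Prob(\Omega)\to1$, this proves \eqref{eq:expansion}. Pass to a subsequence along which $b_n\to b$, the measures $\frac1n\sum_j\delta_{u_j}$ converge weakly to some $\pi$, and \eqref{eq:expansion} holds conditionally on $X=x$ for $P$-almost every $x$. For fixed $x$, the map $u\mapsto\tau_u(m(x))$ is continuous on the sphere. At finitely many inputs, $\sqrt n\,Z_n(m(x))$ is thus a sum of independent centered terms of size $O(n^{-1/2})$, and its covariance tends to \eqref{eq:cov}. Lindeberg's theorem gives the Gaussian limit. Finally, by the Cauchy--Schwarz inequality,
\[
\Big\|\one_\Omega(M-b_n)-\sum_jt_j\Big\|^2\le\rho_n/\kappa\to0 .
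\]
The first term tends to $m-b$ in $L^2$, and the second tends pointwise to $\Gamma\int\tau_u(m)\,\pi(\mathrm du)$. So these limits agree.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
We use the identity $\Gamma\int\tau_u\,\pi(\mathrm du)=m-b$.

(i) Here $\tau_{+1}=\tau_{-1}=\zeta/H$, so $\Gamma\tau_{\pm1}=m-b$. The condition $\E\zeta=0$ determines $b$. It follows that $n\Var Z_n(m(x))=\kappa(m(x)-b)^2$ for every $n$. For the squared loss, \eqref{eq:stab} says that $n\,\E|f-m-Z_n(m)|^2\to0$, which gives the convergence of the variances.

(ii) Let $\pi_\pm=\pi(\{\pm1\})$. The functions $\tau_{+1}\ge0$ and $\tau_{-1}\le0$ have disjoint supports, so $\Gamma\pi_\pm|\tau_{\pm1}|=(m-b)_\pm$. Lemma~\ref{lem:cert} gives $\alpha_\pm\le\Gamma\pi_\pm$. On the other hand, \eqref{eq:Gamma} gives $\alpha_++\alpha_-\ge\Gamma$ for every choice of $b$. Hence $b$ is a minimizer and $\pi_\pm=\alpha_\pm/\Gamma$. Insert this into \eqref{eq:cov}.

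(iii) Put $\zeta=\Sigma^{-1/2}(m-\E Y)$. It is centered, $\E[\zeta\zeta^\top]=I$, and $\E[\zeta\cdot m]=\operatorname{tr}\Sigma^{1/2}$. The Cauchy--Schwarz inequality gives $\E[\zeta\cdot s]\le\|s\|$ for all atoms, so $\operatorname{tr}\Sigma^{1/2}\le\Gamma$. The decomposition of $m$ into principal components gives equality, so $\zeta$ is a certificate. With $S=\int uu^\top\pi(\mathrm du)$ the identity reads $\Gamma S\zeta=m-b$. This forces $b=\E Y$ and $\Gamma S=\Sigma^{1/2}$. The trace of \eqref{eq:cov} at $x=x'$ is $\kappa\Gamma^2\zeta^\top S\zeta=\kappa\Gamma\,\zeta^\top\Sigma^{1/2}\zeta$, as claimed.
\end{proof}

\section{On the Borders of the Gaussian Regime}\label{app:borders}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Define a bounded Lipschitz loss $\ell_B\le\ell$ by truncation at a large constant $B$. For the squared loss we truncate the loss itself, and for the cross-entropy each negative log-probability. Then, for all $v$,
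\begin{equation}\label{eq:trunc}
\E\big[\ell_B(v,Y)-\ell(m,Y)\mid X\big]\ge\min\{D(v,m),1\}.
\end{equation}
Indeed, if the truncation is inactive for all labels, the left side equals $D(v,m)$. Otherwise it is at least $cB-C\ge1$. For the squared loss this uses that the labels are bounded. For the cross-entropy it uses that the conditional class probabilities are bounded below, because $m$ is bounded.

Let $\cR_B$ and $\widehat\cR_B$ be the population and empirical dropout risks for $\ell_B$. Comparison with $\theta=0$ gives $|\hat\theta_n|^2\le CN$. On this ball both risks are $N^C$-Lipschitz in $\theta$, and the dimension is $O(n^2)$. Hoeffding's inequality and a union bound over a net of size $\exp(O(n^2\log N))$ give
\[
\sup_{|\theta|^2\le CN}\big|\cR_B(\theta)-\widehat\cR_B(\theta)\big|=O_{\Prob}\big(n\sqrt{\log N/N}\big)=o_{\Prob}(1/n).
\]
The networks $\theta_n^\circ$ of Lemma~\ref{lem:upper} have bounded loss and $|\theta_n^\circ|^2/N=o(1/n)$. Hence
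\[
\cR_B(\hat\theta_n)\le\widehat\cR(\hat\theta_n)+o_\Prob(1/n)\le\widehat\cR(\theta_n^\circ)+o_\Prob(1/n)=\cR(\theta_n^\circ)+o_\Prob(1/n).
\]
Since $\eta$ is arbitrary, \eqref{eq:trunc} gives $n\bar\cE(\hat\theta_n)\le\kappa\Gamma^2/2+o_\Prob(1)$. Every subsequence has a further subsequence along which the error term tends to zero almost surely. Along it, Lemma~\ref{lem:lower} applies conditionally on the samples and gives $\rho_n\to0$ and $\Prob(\Omega)\to1$. This implies \eqref{eq:expansion}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Such a sequence would satisfy $\sqrt n\,(f(1)-f(-1))\to0$ and $f(0)-f(1)\to1$ in probability. For $k=1$ the contributions $s_j(x)$ and the mean $M(x)$ are deterministic. So \eqref{eq:PZ} gives $n\sum_j(s_j(1)-s_j(-1))^2\to0$ and $M(0)-M(1)\to1$. But each $s_j$ is monotone in $x$, and therefore
\[
|M(0)-M(1)|\le\sum_j|s_j(1)-s_j(-1)|\to0
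\]
by the Cauchy--Schwarz inequality. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:off}]
Fix $\eta>0$ and start from $\theta_n^\circ$. Its output at $x_i$ has vanishing variance and a bounded mean $e_{i,n}$. We add $O(\sqrt n)$ neurons per layer.

Let $B\in\{0,1\}^s$ collect the values of $s$ new chains for the constant function $1$. The largest point mass of $B$ tends to zero as $s$ grows. So for some fixed $s$ there is a map $y\colon\{0,1\}^s\to(\IR^L)^r$ such that the distribution of $y(B)$ is within bounded-Lipschitz distance $\eta$ of the target.

By uniform approximation on compact sets \citep{leshno}, there are finite linear combinations $\chi_i$ of elements of $\cD$ with $\chi_i(x_i)=1$, and with $\chi_i\le-1$ on the support of $P$ and at the other points $x_{i'}$. Averaging $\lceil\sqrt n\rceil$ new chains for each of their terms gives bounded estimates $\hat\chi_i$. By Hoeffding's inequality, $\Prob(|\hat\chi_i(x)-\chi_i(x)|>t)\le Ce^{-ct^2\sqrt n}$ for every $|x|\le1$. For each $i$ and each $\beta\in\{0,1\}^s$ add $\lceil\sqrt n\rceil$ neurons to layer $k$ that compute
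\[
\phi\Big(\hat\chi_i(x)-2\sum_{t\le s}|B_t-\beta_t|\Big),
\]
and give them the output weight $(y_i(\beta)-e_{i,n})/\lceil\sqrt n\rceil$. This is possible because the sum is affine in $B\in\{0,1\}^s$.

At every point of the support, the added output is bounded, and it is zero except with probability $Ce^{-c\sqrt n}$. So the risk changes by $o(1/n)$. At $x_i$, with probability tending to one, the only active added neurons are those with index $i$ and $\beta=B$. Hence $f(x_i)-y_i(B)\to0$ in probability. A diagonal sequence with $\eta\to0$ is optimal by Theorem~\ref{thm:main}(a), and it has the required limit.
\end{proof}

\section{On Weight Decay}\label{app:decay}

For a hidden neuron $j$ with bias $b_j$, let $w_j$ and $o_j$ be the squared norms of its incoming and outgoing weights, and put $i_j=w_j+b_j^2$. Both activations are $1$-Lipschitz and vanish at zero. So if $|\theta|$ and $|x|$ are bounded, then all pre-activation vectors are bounded in norm, and the output is a Lipschitz function of each of them. These bounds are uniform over widths and masks.

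\subsection{ReLU Networks}

Let $J_0$ be the objective $J$ without dropout, and let $J_*$ be its infimum over networks with $k$ hidden layers of arbitrary finite widths. Constants have the dependence stated in Theorem~\ref{thm:relu}. The first lemma is a layerwise version of Maurey's sampling argument.

\begin{lemma}\label{lem:gap}
The minimum of $J$ at width $n$ is at most $J_*+Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Take $\theta$ with $J_0(\theta)\le J_*+n^{-1/2}$, so that $|\theta|^2\le C$. In each hidden layer choose positive probabilities $\omega_j\ge o_j/C$, and draw $n$ neurons independently according to them. Connect the drawn copies as in $\theta$. For every copy of neuron $j$, divide its bias and its incoming and outgoing weights by $\sqrt{n\omega_j}$. The resulting network has expected squared norm $|\theta|^2$.

By homogeneity, its output under dropout is that of the original network with each product $W^{(\nu+1)}v$, $\nu\ge1$, replaced by an average of $n$ independent vectors $\xi\,W^{(\nu+1)}_{\cdot j}v_j/\omega_j$ with $j\sim\omega$. Given $v$, such a vector has mean $W^{(\nu+1)}v$ and second moment $q^{-1}\sum_jo_jv_j^2/\omega_j\le C|v|^2$. By induction over the layers, the mean squared change of the output is at most $C/n$. The original output is bounded and $H\preceq I$, so the expected loss increases by at most $Cn^{-1/2}$. Some draw does at least as well as the average.
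\end{proof}

\begin{lemma}\label{lem:var}
Let $k\ge2$ and $J(\theta)\le J(0)+1$. Then $\Var f(x)\le C\,(J(\theta)-J_*)$ for all $|x|\le r$.
\end{lemma}

\begin{proof}
Put $\Delta=J(\theta)-J_*$ and note that $|\theta|^2\le C$. Given the masks, let $\tilde\theta$ arise from $\theta$ by multiplying the bias and the incoming and outgoing weights of each hidden neuron by the square root of its mask. Without dropout, $\tilde\theta$ computes $f$. By independence of the layers, $\E|\tilde\theta|^2=|\theta|^2$. Hence
\begin{equation}\label{eq:average}
J(\theta)=\E\,J_0(\tilde\theta).
\end{equation}

\emph{Step 1: balance.} Let $I_\nu=|\tilde W^{(\nu)}|^2+|\tilde b^{(\nu)}|^2$ and $O_\nu=|\tilde W^{(\nu+1)}|^2$, with Frobenius norms. As is well known \citep{neyshabur}, one may multiply the parameters entering layer $\nu$ by $t>0$ and divide those leaving it by $t$ without changing the function. Optimizing over $t$ gives $J_0(\tilde\theta)-J_*\ge\lambda(\sqrt{I_\nu}-\sqrt{O_\nu})^2$. Since $I_\nu$ and $O_\nu$ are bounded, \eqref{eq:average} yields
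\[
\E(I_\nu-O_\nu)^2\le C\Delta\qquad(\nu=1,\dots,k).
\]
The difference $I_\nu-O_\nu$ is affine in each mask. Its covariance with the mask of a hidden neuron $j$ is $\kappa o_j$ if $j$ lies in layer $\nu-1$, it is $\kappa(i_j-o_j)$ in layer $\nu$, and it is $-\kappa w_j$ in layer $\nu+1$. Bessel's inequality now gives
\begin{equation}\label{eq:masses}
\sum_{\text{layers}\le k}(i_j-o_j)^2+\sum_{\text{layers}<k}o_j^2+\sum_{\text{layer }k}w_j^2\le C\Delta .
\end{equation}
The last sum comes from $\nu=k-1\ge1$.

\emph{Step 2: the last layer on the data.} Define $\tilde\theta'$ like $\tilde\theta$, but with all masks of layer $k$ set to one. It computes the conditional mean $M$ of $f$ given the earlier masks, and $\E|\tilde\theta'|^2=|\theta|^2$. Since $f$ and $M$ are bounded,
\begin{equation}\label{eq:lastlayer}
\Delta\ge\E J_0(\tilde\theta)-\E J_0(\tilde\theta')=\E\,D(f,M)\ge c\,\E|f-M|^2=c\kappa\sum_{\text{layer }k}o_j\,\E\,\phi\big(f_j^{(k)}(X)\big)^2 .
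\end{equation}

\emph{Step 3: an arbitrary input.} Changing the mask of a neuron changes the output by at most $C\sqrt{o_j}$ times its activation, and the activation is at most $C\sqrt{i_j}$. The Efron--Stein inequality gives
\[
\Var f(x)\le C\sum_{\text{layers}<k}i_jo_j+C\sum_{\text{layer }k}o_j\,\E\,\phi\big(f_j^{(k)}(x)\big)^2 .
\]
The first sum is at most $C\Delta$ by \eqref{eq:masses}. For the second, choose $C_1$ such that $|f^{(k)}_j(x)-b_j|\le C_1\sqrt{w_j}$ for all masks and all $|x|\le r$. There are three kinds of neurons.
\begin{itemize}
\item If $b_j\le-2C_1\sqrt{w_j}$, the activation at $x$ is zero.
\item If $b_j\ge2C_1\sqrt{w_j}$, then $\phi(f_j^{(k)}(x))\le3\,\phi(f_j^{(k)}(X))$. These neurons contribute at most $C\Delta$ by \eqref{eq:lastlayer}.
\item Otherwise $i_j\le Cw_j$, and the term is at most $Co_jw_j\le C\big(w_j^2+(i_j-o_j)^2\big)$. These neurons contribute at most $C\Delta$ by \eqref{eq:masses}. \qedhere
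\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
The network satisfies $J(\theta)\le J(0)+1$ and, by Lemma~\ref{lem:gap}, $J(\theta)-J_*\le Cn^{-1/2}+\varepsilon$. Apply Lemma~\ref{lem:var}.
\end{proof}

\subsection{Tanh Networks}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
On the unit ball we have $|f(x)|\le C$ for all masks. Let $\bar f$ be the mean of $f$ over the masks. By Jensen's inequality its risk is at most $\cR_{\rm aff}-\eta$. Since $\bar f$ is bounded and $H\preceq I$, a function at $L^2(P)$ distance $t$ from $\bar f$ has risk at most $\cR_{\rm aff}-\eta+Ct+t^2/2$. So $\bar f$ has distance at least some $\eta'>0$, independent of the width, from every affine map.

For $\epsilon>0$, at most $K/\epsilon$ hidden neurons have $i_j>\epsilon$. With probability at least $p^{K/\epsilon}$ all of them are dropped. On this event, the pre-activation $t$ of every kept neuron satisfies $t^2\le C\epsilon$, and hence $|\tanh t-t|\le C\epsilon|t|$. By induction over the layers, $f$ is then uniformly within $C\epsilon$ of the output of the same masked network with identity activations. That output is affine in $x$. Choosing $\epsilon$ with $C\epsilon\le\eta'/2$, we obtain
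\[
\int\Var f(x)\,P(\mathrm dx)\ge p^{K/\epsilon}\,(\eta'/2)^2=:2c_0 .
\]
As the variance is bounded, it is at least $c_0$ on a set of $P$-measure at least $c_0/C$.

The distributions that are supported in a fixed closed ball and have total variance at least $c_0$ form a weakly compact set. The Gaussian distributions, degenerate ones included, form a weakly closed set. The two sets are disjoint, because a Gaussian with bounded support is a point mass. Their bounded-Lipschitz distance is therefore positive, which proves the first part.

For the second part, note that the affine maps form a finite-dimensional space, which is closed under convergence in $P$-probability. If $m$ is not affine, \eqref{eq:D} therefore gives $\cR_{\rm aff}>\E\,\ell(m,Y)$. By Theorem~\ref{thm:main}(a), some fixed network $\theta^\circ$ has $\cR(\theta^\circ)<\cR_{\rm aff}$, and so $J(\theta^\circ)<\cR_{\rm aff}$ for all small $\lambda$. Padding $\theta^\circ$ with zero neurons shows that every minimizer $\theta$ at a larger width satisfies $\cR(\theta)\le J(\theta^\circ)$ and $|\theta|^2\le J(\theta^\circ)/\lambda$.
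\end{proof}

\end{document}
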